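# Differentially Private Aggregation of Compressible Time-Series in Real Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rastogi and Nath showed that a compressible aggregate time-series can be published under user-level differential privacy with error far below its length $n$. Their algorithm must see the whole series first. We study the cost of publishing each value as it arrives. Suppose that $\epsilon\le1$ and that the aggregate of $U$ users lies within a known distance $w$ of a public codebook of $2^H$ series. Individual series are arbitrary, with values in $[0,1]$, and privacy does not depend on the assumption.

For root-mean-square error and known $n$, real time costs only a constant factor. A trusted server can achieve error $O(w+H/\epsilon)$ with $\epsilon$-differential privacy. In the worst case over codebooks, and for large $n$ and $U$, this is optimal even offline. The running time is linear in the size of the codebook. For $k$ Fourier coefficients, a polynomial-time variant has error $O(w+k\log(2+\epsilon U)/\epsilon)$.

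For maximum error, a trusted server can achieve $O((w+H/\epsilon)\log H)$ on an infinite stream. Here real time does have a price. If $w$ may be multiplied only by a constant $C\ge3$, the best additive term over worst-case codebooks is $H^{1+\Theta(1/C)}/\epsilon$, whereas $O(H/\epsilon)$ suffices offline.

## 1 Introduction

An aggregator wants to publish a recurring sum, such as traffic volume or power demand, while protecting each user's entire history. Independent Laplace noise gives error of order $n/\epsilon$ on $n$ answers. The Fourier Perturbation Algorithm $\mathrm{FPA}_k$ of Rastogi and Nath [20] reduces this to $k/\epsilon$, plus the error of reconstructing the answers from $k$ Fourier coefficients. Thus the error can be governed by how well the answers compress.

That work treats *historical* queries, and answers *real-time* queries one snapshot at a time. Two things make compression hard to exploit in real time.

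- **The description is not yet known.** Which short description fits the series may depend on values that have not arrived.
- **Monitoring costs privacy.** An algorithm must notice when its current description fails, and one user affects every check.

We model any compression scheme by its *codebook*, the set of at most $2^H$ series that it can describe. The best general real-time bound that we know follows from the median mechanism and the sparse vector technique [9, 13, 21]. It is $O(w+H\log n/\epsilon)$, with $w$ measured in the maximum norm. It gives nothing on an infinite stream, and it does not apply when the description is only good on average.

| | Historical | Real time, earlier | Real time, this paper |
|---|---|---|---|
| Root-mean-square (RMS) error | $\Theta(w+H/\epsilon)$ | only through the bound below | $\Theta(w+H/\epsilon)$ |
| Maximum error | $\Theta(w+H/\epsilon)$ | $O(w+H\log n/\epsilon)$ | $O((w+H/\epsilon)\log L)$ |

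Table 1: Error with a trusted server, in the worst case over codebooks. Here $L=\min\{H,\log(nU)\}$, and $w$ is measured in the same norm as the error. Lower bounds need large $n$ and $U$.

Our contributions are as follows. The first three assume a trusted server and a known bound $w$.

► The Residual Clock Algorithm (RCA) attains RMS error $O(w+H/\epsilon)$ in real time for every codebook, when $n$ is known (Theorem 4.2). A polynomial-time version matches $\mathrm{FPA}_k$ up to a factor $O(\log(2+\epsilon U))$ (Theorem 4.3).

► The Quantile Testing Algorithm (QTA) bounds the error at all times simultaneously, with no dependence on the length of the stream (Theorem 5.2).

► The logarithm in the second row of Table 1 cannot be removed (Theorem 5.3). For $H\log L\le\epsilon w\le HL$, and under the size conditions of Corollary 5.4, the optimal real-time maximum error is
$$\Theta\!\left(w\,\frac{\log L}{\log(\epsilon w/H)}\right),$$
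while the historical error is $\Theta(w)$.

► RCA can choose $H$ and $w$ itself, at a polylogarithmic cost in $H$. Without a trusted server, secure sums give a real-time RMS guarantee under $(\epsilon,\delta)$-privacy. Under pure privacy, data-independent noise cannot match RCA (Section 6).

## 2 Preliminaries

### 2.1 Problem Setup and System Model

There are at most $U$ users. User $u$ holds values $I_u(t)\in[0,1]$ for $t=1,\dots,n$, fixed in advance. The recurring query is $Q(t)=\sum_u I_u(t)$, and its published estimate is $\tilde Q(t)$. An algorithm is *real-time* if, for every $t$, the distribution of its first $t$ outputs depends only on the first $t$ values of each user.

**Error.** Write $\|x\|_p=(\frac1n\sum_t|x(t)|^p)^{1/p}$ and $\|x\|_\infty=\sup_t|x(t)|$. The RMS error is $\|\tilde Q-Q\|_2$. For the maximum error we allow $n=\infty$.

**Codebooks.** A codebook $\mathcal F$ is a nonempty public set of at most $2^H$ series, called *candidates*, where $H\ge2$ is an integer. Candidates take values in $\{0,\dots,U\}$. Clipping and rounding to this range adds at most $1/2$ to their distance from $Q$. Given weights on $\mathcal F$, a *weighted median* at time $t$ is a value $c$ such that each of $\{f:f(t)\le c\}$ and $\{f:f(t)\ge c\}$ has at least half of the weight.

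**Example 2.1.** Sums of $k$ sinusoids with unknown real frequencies and amplitudes at most $U$ are covered, to within $O(1)$, with $H=O(k\log(knU))$. Series of total variation at most $V$ are covered to within RMS distance $w\ge1$ with $H=O(V/w+\log(2U))$, by the entropy bound for monotone functions [22, Theorem 2.7.5].

Throughout, $0<\epsilon\le1$, $\log$ is binary, and arithmetic is exact. We have not optimized constants.

### 2.2 Privacy Definition and Background

Two databases are neighbors if one is the other with one user added.

**Definition 2.1.** An algorithm $A$ is $(\epsilon,\delta)$-*differentially private* if $\Pr[A(I)\in S]\le e^\epsilon\Pr[A(I')\in S]+\delta$ for all neighbors $I,I'$ and all events $S$ about the entire output sequence. When $\delta=0$ we call $A$ $\epsilon$-private.

Neighbors satisfy $\|Q-Q'\|_\infty\le1$. For historical queries, the exponential mechanism [3, 19] with score $-\|Q-f\|_p$ therefore has error $w+O(H/\epsilon)$ with probability $2/3$. The packing argument of [14] gives a converse.

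**Proposition 2.1.** *Let $1\le a\le U$ be an integer and $n\ge8(\epsilon a+2)$. There are $\lceil2e^{\epsilon a}\rceil$ databases with aggregates in $\{0,a\}^n$ such that no $\epsilon$-private algorithm has RMS error below $a/4$ with probability $2/3$ on each.*

**Proof.** The Gilbert–Varshamov bound gives that many binary series at pairwise Hamming distance at least $n/4$. For each series, form a database of $a$ users who all hold it. The open balls of radius $a/4$ around the aggregates are disjoint. On the empty database, an accurate algorithm would hit each ball with probability at least $\frac23e^{-\epsilon a}$. These probabilities sum to more than 1. ∎

Take $a$ of order $H/\epsilon$ and use these aggregates as the codebook, or take $a=\lfloor w\rfloor$ and the codebook $\{0\}$. This shows that error $\Omega(w+H/\epsilon)$ is necessary when $H$, $n$ and $U$ are large enough.

## 3 Sketch of our solution

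Both algorithms keep public weights on the candidates and predict with a weighted median. They differ in when they consult the data.

**1) Residual Clock Algorithm.** A random clock rings at a rate that grows with the square of the current prediction error. Each ring reveals a noisy direction of that error and triggers a weighted-majority update [17]. Only $O(H)$ updates are likely, so the accumulated squared error must be small. The silence of the clock also reveals information. We slow the clock so that the logarithm of its survival probability is proportional to a *norm* of the errors, which has bounded sensitivity for every $n$.

**2) Quantile Testing Algorithm.** QTA looks for a wide gap between two quantiles of the candidates' values and privately asks on which side the truth lies. Extreme quantiles may be tested very often, so their tests need little noise. A positive answer to such a test is expensive in privacy, but it removes almost all the weight. Spacing the quantiles doubly exponentially keeps cost and progress proportional.

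**The lower bound.** A series climbs through nested, ever shorter time intervals, and may stop at any level. A historical algorithm can discard the last level, which contains most of the information. A real-time algorithm does not know which level is the last, so the moment of its reaction reveals that information.

## 4 Residual Clock Algorithm

### 4.1 The Algorithm

We use virtual time $\tau\in(0,1]$ and identify a series $x$ with the step function $x(\lceil n\tau\rceil)$. After receiving $Q(t)$, the server simulates the interval $((t-1)/n,t/n]$. The algorithm works for every finite $p\ge2$. Put $\phi(r)=1+\max(r,0)^p$.

**Algorithm 4.1** RCA(**Inputs:** $\mathcal F$, $w$, integer $\mu\ge H$)

1. Set $\alpha=w+26p\mu/\epsilon$ and $M=13\mu$. Give every candidate weight 1.
2. At time $\tau$, let $c(\tau)$ be the smallest weighted median under the weights just before $\tau$. Set
$$r(\tau)=\frac{Q(\tau)-c(\tau)}{\alpha},\qquad R(\tau)=\Big(1+\int_0^\tau(2+|r|^p)\Big)^{1/p}.$$
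3. For each sign $\sigma=\pm1$, run a clock that rings at rate
$$\lambda_\sigma(\tau)=\frac{\mu\,\phi(\sigma r(\tau))}{p\,R(\tau)^{p-1}}.$$
4. When clock $\sigma$ rings, halve the weight of every $f$ with $\sigma(f(\tau)-c(\tau))\le0$. After $M$ rings in total, stop both clocks.
5. Publish as $\tilde Q(t)$ the average of $c$ over the $t$-th interval.

The running time is $O((n+\mu)|\mathcal F|)$. Let $K$ be the number of rings. Let $T$ be the time of the $M$-th ring, or 1 if $K<M$. Since $\phi(r)+\phi(-r)=2+|r|^p$,
$$\int_0^T(\lambda_++\lambda_-)=\mu(R(T)-1).\tag{1}$$

We use two standard facts about point processes with predictable rates [4]. First, the density of a list of rings is the product of the rates at those rings, multiplied by the exponential of minus the integrated total rate. Second, if $N$ counts a predictably chosen kind of ring and $A$ is the integral of its rate, then $\mathbb EN=\mathbb EA$ and
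$$\mathbb E\exp\big(\theta N-(e^\theta-1)A\big)\le1\quad\text{for all real }\theta.\tag{2}$$

**Theorem 4.1 (Privacy).** *RCA is real-time and $\epsilon$-private.*

**Proof.** Step $t$ uses only $Q(1),\dots,Q(t)$. The list of rings $(\tau_i,\sigma_i)_{i\le K}$ determines $c$, and hence the output. By (1), its density is
$$e^{-\mu(R(T)-1)}\prod_{i\le K}\lambda_{\sigma_i}(\tau_i).$$

Fix the list and pass to a neighboring database. Then $c$ is unchanged, and $r$ changes by at most $1/\alpha$ at every time. By Minkowski's inequality, $R$ changes by at most $1/\alpha$. So does $\ln R$, because $R\ge1$. Also $|(\ln\phi)'|\le p$. The logarithm of the density therefore changes by at most
$$\frac{(2p-1)M+\mu}{\alpha}\le\frac{26p\mu}{\alpha}\le\epsilon.\qquad∎$$

### 4.2 Analyzing accuracy

**Theorem 4.2 (Utility).** *If $\|Q-f^*\|_p\le w$ for some $f^*\in\mathcal F$, then with probability at least $1-2e^{-\mu}$,*
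$$\|\tilde Q-Q\|_p\le24\,(w+26p\mu/\epsilon).$$
*In particular, $p=2$ and $\mu=H+\lceil\ln(2/\beta)\rceil$ give RMS error $O(w+(H+\log(1/\beta))/\epsilon)$ with probability $1-\beta$.*

**Proof.** We prove two claims, each of which fails with probability at most $e^{-\mu}$.

*(a) On any database, $R(T)\le24$.* Apply (2) with $\theta=-1$ to all rings, and use Markov's inequality. Outside the failure event,
$$(1-1/e)\,\mu\,(R(T)-1)\le K+\mu\le14\mu.$$

*(b) If $\|Q-f^*\|_p\le\alpha$, then $K<M$.* Let $B$ count the rings that halve the weight of $f^*$. A ring of sign $\sigma$ does so only when $\sigma(f^*-c)\le0$, and then $\sigma r\le\sigma(Q-f^*)/\alpha$. Since $\phi$ is nondecreasing and $R\ge1$, the integrated rate of these rings is at most
$$\frac\mu p\int_0^1\Big(2+\frac{|Q-f^*|^p}{\alpha^p}\Big)\le\frac{3\mu}2.$$
By (2) with $\theta=1$, $\Pr[B\ge4\mu]\le e^{1.5(e-1)\mu-4\mu}\le e^{-\mu}$.

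Every ring halves at least half of the weight, so $2^{-B}\le2^H(3/4)^K$. If $B<4\mu$, then $K\le(H+B)/\log(4/3)<13\mu$.

When both claims hold, $T=1$ and the $L_p$ norm of $Q-c$ is at most $\alpha R(1)\le24\alpha$. Averaging $c$ over each interval cannot increase this norm. ∎

By Proposition 2.1, no historical algorithm improves on this RMS bound by more than a constant factor for all codebooks.

### 4.3 A Polynomial-Time Version

For linear compression, we can replace the weights by recursive least squares. The algorithm and its proof are in Appendix A.

**Theorem 4.3.** *Let $\psi_1,\dots,\psi_k$ be orthonormal for $\|\cdot\|_2$, with $\sum_i\psi_i(t)^2\le2k$ for all $t$. Any $k$ real Fourier basis series qualify. Given $w$, there is a real-time $\epsilon$-private algorithm that uses $O(nk+k^3\log(2+\epsilon U))$ operations. If $Q$ is within RMS distance $w$ of the span of the $\psi_i$, its RMS error is $O(w+k\log(2+\epsilon U)/\epsilon)$ with probability at least $4/5$.*

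## 5 Quantile Testing Algorithm

### 5.1 The Algorithm

Let $L=\min\{H,\log(nU)\}$ and assume $L\ge2$. Choose an integer $1\le J\le\log L$ and a failure probability $\beta$. Define
$$\ell_j=L^{j/J},\quad \gamma=\frac2\epsilon\ln\frac2\beta,\quad s_j=\frac{28H}{\epsilon\,\ell_{j-1}},\quad g_j=2\gamma+s_j\Big(2\ell_j+\ln\frac{18}\beta\Big).$$

Given the current weights and a time $t$, let $c$ be the smallest weighted median. For a sign $\sigma$, define quantiles $z_0\le\dots\le z_J$ of the values $\sigma f(t)$:

- $z_0=\sigma c$.
- For $0<j<J$, $z_j$ is the largest $z$ such that $\{f:\sigma f(t)\ge z\}$ has at least a $2^{-\ell_j}$ fraction of the weight.
- $z_J$ is the largest value of a candidate with positive weight.

For $j<J$, at most a $2^{-\ell_j}$ fraction of the weight lies strictly above $z_j$.

**Algorithm 5.1** QTA(**Inputs:** $\mathcal F$, $w$, $J$, $\beta$)

1. Give every candidate weight 1. Draw a secret $\xi\sim\mathrm{Lap}(2/\epsilon)$ once.
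2. At time $t$, repeat Steps 3 and 4 while the total weight is at least $2^{-H}$ and some pair $(\sigma,j)$ has $z_j-z_{j-1}>2w+g_j$. Use the first such pair in a fixed order, and recompute the quantiles after each update.
3. Draw a fresh exponential variable $\nu$ with mean $s_j$. Answer YES if $\sigma Q(t)+\nu+\xi\ge z_j-w-\gamma$, and NO otherwise. This is a test at *level* $j$.
4. On NO, set to zero the weights of all $f$ with $\sigma f(t)\ge z_j$. On YES, multiply by $2^{-\ell_{j-1}}$ the weights of all $f$ with $\sigma f(t)\le z_{j-1}$.
5. When the loop ends, publish $\tilde Q(t)=c$.

The proofs for this section are in Appendix B.

**Theorem 5.1 (Privacy).** *QTA makes finitely many tests. It is real-time and $\epsilon$-private, also when $n=\infty$.*

**Theorem 5.2 (Utility).** *If $\|Q-f^*\|_\infty\le w$ for some $f^*\in\mathcal F$, then with probability at least $1-\beta$,*
$$\|\tilde Q-Q\|_\infty\le(2J+1)\,w+O\Big(\frac H\epsilon\Big(JL^{1/J}+\log\frac1\beta\Big)\Big).$$

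For constant $\beta$, the choice $J=\lfloor\log L\rfloor$ gives error $O((w+H/\epsilon)\log L)$. The factor $\log L$ is at most $\log H$ on any stream, and at most $\log\log(nU)$ on a finite one.

### 5.2 The Price of Real Time

Theorem 5.2 trades the multiplier of $w$ against the additive term. This trade-off is necessary, even for algorithms that inspect individual users' data.

**Theorem 5.3 (Lower bound).** *Let $J\ge1$, $b\ge24$ and $w\ge1$ be integers with*
$$8b^J\le H,\qquad n\ge H\,4^{b^J},\qquad U\ge Jw,\qquad 5000\,\epsilon J^2w<Hb.$$
*There is a codebook of at most $2^H$ series such that no real-time $\epsilon$-private algorithm has maximum error below $Jw/2$, with probability $2/3$, on every database whose aggregate is within maximum distance $w$ of the codebook.*

**Corollary 5.4.** *Let $H$ be sufficiently large. Let $\mathrm{opt}$ be the optimal maximum error of real-time $\epsilon$-private algorithms at success probability $2/3$, in the worst case over codebooks and over aggregates within maximum distance $w$ of them.*

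*(i) Let $w$ be an integer and $\rho=\epsilon w/H$. If $1\le\rho\le L$, $H^3\le n\le\infty$ and $w\log L\le U\le n$, then*
$$\Omega\Big(\frac{w\log L}{\log(\rho\log L)}\Big)\le\mathrm{opt}\le O\Big(\frac{w\log L}{\log(2\rho)}\Big).$$
*The two bounds have the same order when $\rho\ge\log L$.*

*(ii) Let $n=\infty$, fix an integer $C\ge3$, and let $H$ be large in terms of $C$. The least $A$ such that $\mathrm{opt}\le Cw+A$ for all $w$ and $U$ satisfies*
$$\Omega_C\big(H^{1+1/(2C+2)}/\epsilon\big)\le A\le O_C\big(H^{1+1/\lfloor(C-1)/2\rfloor}/\epsilon\big).$$

## 6 Extensions

In Theorems 6.1 and 6.2, $n$ is finite and known. Each candidate has a description length $\mathrm{len}(f)\ge1$, with $\sum_f2^{-\mathrm{len}(f)}\le1$, and some candidate has length at most 2. The proofs for this section are in Appendix C.

### 6.1 Choosing a Good Description Length

Rastogi and Nath choose $k$ privately after seeing the whole series. Restarting RCA makes the corresponding choice in real time.

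**Theorem 6.1.** *For $0<\beta<1$, a trusted server has a real-time $\epsilon$-private algorithm that, on every database and with probability at least $1-\beta$, satisfies*
$$\|\tilde Q-Q\|_2=O\Big(\min_f\Big\{\|Q-f\|_2+\frac{\mathrm{len}(f)\log^2(2\,\mathrm{len}(f))+\log(2/\beta)}{\epsilon}\Big\}\Big).$$

### 6.2 Removing the Trusted Server

Suppose that an ideal secure-sum primitive reveals only the sum of $U$ users' messages at each time, and that at least $h$ users are honest. If $\delta>0$ is allowed, Gaussian shares and a classical filtering identity [7, 23] suffice.

**Theorem 6.2.** *Let $\epsilon,\delta\in(0,1)$ and $v=2(U/h)\ln(1.25/\delta)/\epsilon^2$. There is a real-time protocol, with one secure sum per step, that is $(\epsilon,\delta)$-private against the aggregator and all dishonest users together. If all users follow it, then*
$$\mathbb E\|\tilde Q-Q\|_2^2\le\min_f\big\{\|Q-f\|_2^2+(2\ln2)\,v\,\mathrm{len}(f)\big\}.$$

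With $\delta=0$, adding noise and filtering is far worse, however the noise is correlated. Consider the codebook consisting of the zero series and the $n$ series that jump once from 0 to $U$. RCA has error $O(\log n/\epsilon)$ on it.

**Proposition 6.3.** *Let $1\le\epsilon U\le n/3$. Let $Z$ be data-independent noise whose density $\pi$ satisfies $e^{-\epsilon}\le\pi(z+x)/\pi(z)\le e^\epsilon$ for all $z$ and all $x\in[0,1]^n$. Every real-time estimator based on $Q+Z$ has RMS error at least $\sqrt{U/(24\epsilon)}$, with probability at least $1/30$, on some series of this codebook.*

## 7 Related Work

**Techniques for time-series data.** The use of compression for private time-series comes from [20]. FAST [11] combines adaptive sampling with Kalman filtering in real time, and is the closest in spirit to Theorem 4.3. Its sampling rate responds to past noisy measurements, whereas our clock responds to the private residual itself. Le Ny and Pappas [16] design private linear filters. OptStream [12] protects only a sliding window of each user's data.

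**Online query answering.** Predicting with the median of surviving candidates is the idea of Roth and Roughgarden [21]. Paying only for positive answers is the sparse vector technique [9, 13]. QTA uses both. Its new ingredient is the hierarchy of quantiles, with noise matched to the progress made at each level. RCA uses the weighted-majority bound [17], and its new ingredient is the normalized clock. In private prediction from experts [1], neighboring inputs differ in one round. Here they may differ in every round.

**Continual observation.** Continual counting began with [8], and recent user-level results limit how often a user participates [24]. Gaps between online and offline privacy are known for other tasks [5, 15]. Theorem 5.3 concerns plain sums and gives a trade-off with a matching algorithm. Its final step uses the bound on the information revealed by a private algorithm from [18].

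## 8 Conclusion

Measured by description length, and in the worst case over codebooks, real-time publication costs a constant factor in RMS error. In maximum error it has a provable price, which we determined up to constants in the range of Corollary 5.4(i) with $\rho\ge\log L$.

Several questions remain. We do not know whether the factor $\log L$ is needed when $w$ is far below $H/\epsilon$, or whether the logarithm in Theorem 4.3 is needed. For general codebooks our algorithms take time exponential in $H$. RCA and QTA could be evaluated on encrypted sums by general secure computation [6], but we have not analyzed that cost or run experiments.

## A The Polynomial-Time Version

**Proof of Theorem 4.3.** Let $\psi(\tau)\in\mathbb R^k$ be the vector of basis values. Set
$$\mu=\lceil k\log(2+\epsilon^2U^2)\rceil,\qquad M=230\mu,\qquad\alpha=w+3000\mu/\epsilon.$$

*Algorithm.* Predict $c(\tau)=\langle\hat\theta,\psi(\tau)\rangle$, starting from $\hat\theta=0$. Define $r$, $R$, $K$, $T$ and the outputs as in RCA with $p=2$. Run one clock at rate $\mu(2+r^2)/(2R)$, for at most $M$ rings. At ring $i$, draw $\zeta\sim\mathrm{Lap}(1/10)$ and release
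$$y_i=\sinh(\operatorname{arsinh}r+\zeta).$$
Form the regression example
$$x_i=\frac{\psi(\tau_i)}{\alpha\sqrt{1+y_i^2}},\qquad v_i=\frac{c(\tau_i)+\alpha y_i}{\alpha\sqrt{1+y_i^2}},$$
and let $\hat\theta$ minimize $|\theta|^2/U^2+\sum_{j\le i}(v_j-\langle\theta,x_j\rangle)^2$. Each time step costs $O(k)$ operations and each ring costs $O(k^2)$.

*Privacy.* Fix the list $(\tau_i,y_i)$ and argue as in Theorem 4.1. At each ring, $\ln(2+r^2)$ and $\ln R$ each change by at most $1/\alpha$. The log-density of $y_i$ changes by at most $10/\alpha$, because arsinh is 1-Lipschitz. Including the survival term, the total is at most $(12M+\mu)/\alpha\le\epsilon$.

*Accuracy.* Let $\theta^*$ be the coefficient vector of the projection of $Q$ on the span, so $|\theta^*|\le U$. Put $d=(Q-\langle\theta^*,\psi\rangle)/\alpha$, so $\int_0^1d^2\le1$. Let $A_i=I/U^2+\sum_{j\le i}x_jx_j^\top$ and $a_i=x_i^\top A_{i-1}^{-1}x_i$.

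We use the usual least-squares identities [2]. Example $i$ multiplies $\det A_{i-1}$ by $1+a_i$. It raises the minimum of the objective by its squared prediction error divided by $1+a_i$. Comparing the final minimum with the value at $\theta^*$ gives
$$\sum_i\frac{y_i^2}{(1+y_i^2)(1+a_i)}\le1+D,\qquad D=\sum_i\frac{(y_i-r(\tau_i)+d(\tau_i))^2}{1+y_i^2}.\tag{3}$$
Bounding the determinant through the trace gives
$$\prod_i(1+a_i)\le(1+2MU^2/\alpha^2)^k\le2^\mu.\tag{4}$$

Since $\cosh(a+z)\le e^{|z|}\cosh a$, at each ring
$$\frac{|y-r|}{\sqrt{1+y^2}}\le e^{|\zeta|}-1,\qquad\frac1{1+y^2}\le\frac{e^{2|\zeta|}}{1+r^2}.$$
Moreover, $\mathbb E(e^{|\zeta|}-1)^2=1/36$, $\mathbb Ee^{2|\zeta|}=5/4$, and the rate of the clock is at most $\mu(1+r^2)$. Using $(a+b)^2\le2a^2+2b^2$, we get $\mathbb ED\le\mathbb EK/18+5\mu/2$.

Every ring is of at least one of three kinds.

- Rings with $a_i>1$. There are at most $\mu$ of them, by (4).
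- Rings with $|y_i|<1$. Their indicator is at most $2/(1+y_i^2)$, so their expected number is at most $5\mu/2$.
- All other rings. Each contributes at least $1/4$ to the left side of (3), so there are at most $4(1+D)$.

Thus $\mathbb EK\le13.5\mu+4+\frac29\mathbb EK$, which gives $\mathbb EK\le23\mu$. Since $\mathbb E[\mu(R(T)-1)]=\mathbb EK$, Markov's inequality shows that $K<M$ and $R(T)\le231$ hold together with probability at least $4/5$. The RMS error is then at most $231\alpha$. ∎

## B Quantile Testing Algorithm

### B.1 Privacy and Utility

**Lemma B.1.** *In every run, the sum of $\ell_{j-1}$ over all YES answers is at most $7H$. There are at most $9H2^{\ell_j}$ tests at level $j$.*

**Proof.** The total weight starts at no more than $2^H$, never increases, and is at least $2^{-H}$ before each test.

Put $x=2^{-\ell_{j-1}}\le1/2$. A YES at level $j$ multiplies the total weight by at most $x+(1-x)x\le x^{1/3}$. So all YES answers but the last contribute at most $6H$ to the sum. The last contributes at most $L\le H$. In particular, there are at most $7H$ YES answers.

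A NO at level $j<J$ removes at least a $2^{-\ell_j}$ fraction of the weight, so there are at most $2H2^{\ell_j}$ of these. Every NO deletes at least one candidate. It also deletes at least one of the at most $U+1$ distinct values at the current time, and it retains the median. Hence there are at most $\min\{2^H,nU\}=2^{\ell_J}$ NO answers at level $J$. ∎

**Proof of Theorem 5.1.** The answers determine the weights, the tests and the outputs. Fix a possible sequence of answers, and neighboring aggregates $Q$ and $Q'$. Compare the run on $Q$ with noise $\xi$ to the run on $Q'$ with noise $\xi-1$.

Each prescribed NO is at least as likely in the second run. Each prescribed YES needs $\nu$ to be larger by at most 2, which reduces its probability by a factor of at most $e^{2/s_j}$. By Lemma B.1, the sum of $2/s_j$ over the YES answers is at most $\epsilon/2$. Shifting $\xi$ changes its density by a factor of at most $e^{\epsilon/2}$. Integrating over $\xi$ proves privacy. ∎

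**Proof of Theorem 5.2.** With probability $1-\beta/2$ we have $|\xi|\le\gamma$. Fix such a $\xi$.

Since $\nu\ge0$, a NO implies $\sigma Q(t)<z_j-w$, and so $\sigma f^*(t)<z_j$. Thus $f^*$ is never deleted.

A YES lowers the weight of $f^*$ only if $\sigma f^*(t)\le z_{j-1}$. In that case a YES requires $\nu>g_j-2\gamma$, which has probability $\frac\beta{18}e^{-2\ell_j}$. Let $W^*$ be the final weight of $f^*$. Using Lemma B.1 and $\ell_j\ge2^j$,
$$\mathbb E\log\frac1{W^*}\le\sum_j9H2^{\ell_j}\cdot\frac\beta{18}e^{-2\ell_j}\cdot\ell_j\le\frac{\beta H}2.$$
So $W^*\ge2^{-H}$ except with probability $\beta/2$.

In that case the total weight never falls below $2^{-H}$, and every loop ends because no wide gap remains. For both signs,
$$\sigma(f^*(t)-c)\le z_J-z_0\le2Jw+\sum_jg_j.$$
Finally, $\ell_j/\ell_{j-1}=L^{1/J}$ and $\sum_j1/\ell_{j-1}\le2$, so
$$\sum_jg_j\le2J\gamma+\frac{56H}\epsilon\Big(JL^{1/J}+\ln\frac{18}\beta\Big).$$
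Adding $|Q(t)-f^*(t)|\le w$ and using $J\le H$ proves the theorem. ∎

### B.2 The Lower Bound

**Proof of Theorem 5.3.** Take a tree of depth $J$ in which each node of depth $i-1$ has $2^{b^i}$ children. It has at most $4^{b^J}$ leaves. An *episode* has one time step for each leaf, from left to right, so each node $v$ corresponds to a time interval $T_v$.

*The databases.* There are $J$ groups of $w$ users. In an episode of *type* $v$, group $i$ holds the indicator of $T_{v_i}$, where $v_i$ is the depth-$i$ node on the path to $v$. Groups numbered above the depth of $v$ hold zeros.

Types $v$ and $\mathrm{parent}(v)$ have aggregates at maximum distance $w$. All users' data under these two types agree before $T_v$ begins. We regard the root as its own parent.

Use $m=\lfloor H/(72J)\rfloor$ episodes, followed by zeros. The hypotheses give $m\ge H/(144J)$, and the episodes fit into $n$ steps.

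*The codebook.* Assign cost $3b^i$ to a node of depth $i$. Writing its depth in unary, followed by its path, gives a prefix code whose length is at most the cost. Let $\mathcal F$ consist of the aggregates of all sequences of $m$ types with total cost at most $H$. Kraft's inequality gives $|\mathcal F|\le2^H$. Suppose that a real-time $\epsilon$-private algorithm has the stated accuracy.

*A random input.* Draw types $V_1,\dots,V_m$ independently. Each has depth $i\in\{1,\dots,J\}$ with probability $q_i$ proportional to $b^{-(i-1)}$, and is uniform at that depth. Thus $\frac12b^{-(i-1)}\le q_i\le b^{-(i-1)}$.

Fix an episode $e$. The parents of $V_1,\dots,V_{e-1}$ have expected total cost at most $3Jm$. Their total cost is therefore at most $H/2$ with probability at least $11/12$. In that case, continue with any type in episode $e$ and with the root afterwards. The sequence of parents costs at most $H/2+3b^J+3m\le H$, so the accuracy guarantee applies. Because the algorithm is real-time, replacing the later episodes by the root does not affect episode $e$.

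*The reaction time is informative.* Let $X$ be the first time in episode $e$ at which the output exceeds $Jw/2$, with $X=\infty$ if there is none. Give episode $e$ a uniform type $v$ of depth $i\in\{0,\dots,J\}$, keep the earlier episodes random, and define
$$a_i=\Pr[X\in T_v],\qquad h_i=\Pr[X\le\max T_v].$$

At depth $J$ the aggregate on $T_v$ is $Jw$, so $h_J\ge\frac{11}{12}\cdot\frac23$. At depth 0 the aggregate is zero, so $h_0\le\frac13+\frac1{12}$.

The event $X<\min T_v$ has the same probability under $v$ as under its parent, and the parent is uniform at depth $i-1$. Hence $h_i\le a_i+h_{i-1}$, and
$$\sum_{i=1}^Ja_i\ge h_J-h_0\ge\frac16.$$

*Counting information.* Given depth $i$, the type $V_e$ is uniform on at least $2^{b^i}$ nodes, and $X$ identifies it with probability $a_i$. The depth is a function of $V_e$, so Fano's inequality gives
$$\mathrm I(V_e;\tilde Q)\ge\mathrm I(V_e;X\mid\text{depth})\ge\sum_iq_i\,(a_ib^i-1)\ge\frac b{12}-1\ge\frac b{24}.$$
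The types are independent, so
$$\mathrm I(V_1,\dots,V_m;\tilde Q)\ge\frac{mb}{24}\ge\frac{Hb}{3456J}.$$

Every database here has $Jw$ users. By group privacy, its output distribution has density at most $e^{\epsilon Jw}$ with respect to the output on the empty database. The mutual information is therefore at most $\epsilon Jw\log e$. It follows that $Hb\le5000\,\epsilon J^2w$, a contradiction. ∎

**Proof of Corollary 5.4.** (i) For the upper bound, use Theorem 5.2 with
$$J=\min\{\lceil\log L/\log(2\rho)\rceil,\lfloor\log L\rfloor\}.$$
Then $L^{1/J}\le4\rho$, so the error is $O(Jw)$.

For the lower bound, take $b=\lceil5001\rho\log^2L\rceil$ and $J=\lfloor\log(L/8)/\log b\rfloor$. Then $8b^J\le L\le H$ and $J\le\log L$. Since $L\le2\log n$, we also have $H4^{b^J}\le n^{1/3}n^{1/2}\le n$. If $J\ge1$, Theorem 5.3 applies and gives the claim. If $J=0$, the claimed bound is $\Omega(w)$, which follows from Proposition 2.1 because $\epsilon w\le H^2$.

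(ii) For the upper bound, use Theorem 5.2 with $J=\lfloor(C-1)/2\rfloor$. For the lower bound, use Theorem 5.3 with
$$J=2C+2,\qquad b=\lfloor(H/8)^{1/J}\rfloor,\qquad w=\lfloor Hb/(5001\epsilon J^2)\rfloor.$$
It gives $Cw+A\ge(C+1)w$, so $A\ge w$. ∎

## C Extensions

**Proof of Theorem 6.1.** Run RCA with $p=2$ in stages $j=1,2,\dots$. Stage $j$ uses
$$\mu_j=2^j\lceil\ln(2/\beta)\rceil,\qquad\alpha_j=52j(j+1)\mu_j/\epsilon,$$
and the codebook $\{f:\mathrm{len}(f)\le\mu_j\}$, which has at most $2^{\mu_j}$ elements. When a stage reaches $13\mu_j$ rings, the next starts at that virtual time, with fresh weights and $R=1$.

The density of the whole list of rings is a product over the stages. By the proof of Theorem 4.1, the privacy loss is at most $\sum_j\epsilon/(j(j+1))=\epsilon$.

Let $f$ attain the minimum in the theorem. Let $j$ be the first stage with $\mu_j\ge\mathrm{len}(f)$ and $\alpha_j\ge\|Q-f\|_2$. Apply claim (a) from the proof of Theorem 4.2 to stages $1,\dots,j$, and claim (b) to stage $j$. The total failure probability is at most $2\sum_ie^{-\mu_i}\le\beta$. Claim (b) also applies to every later stage, so the number of stages is almost surely finite.

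Outside the failure event, no stage after $j$ starts, and the error is at most $24\sum_{i\le j}\alpha_i\le48\alpha_j$. By minimality of $j$, one of three cases holds: $j=1$, or $\mu_{j-1}<\mathrm{len}(f)$, or $\alpha_j\le6\alpha_{j-1}<6\|Q-f\|_2$. Each gives the stated bound. ∎

**Proof of Theorem 6.2.** At each step, every user adds independent Gaussian noise of variance $nv/U$. The honest users contribute variance at least $2n\ln(1.25/\delta)/\epsilon^2$. One user's series has Euclidean norm at most $\sqrt n$. This is the calibration under which the Gaussian mechanism is $(\epsilon,\delta)$-private [10, Theorem A.1].

The aggregator divides the $t$-th noisy sum by $n$ and uses it as the increment of a process $Y$ over the $t$-th interval of virtual time. It fills in each interval with an independent Brownian bridge of variance parameter $v$. Then $dY=Q\,d\tau+\sqrt v\,dB$ for a standard Brownian motion $B$. Give candidate $f$ the weight
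$$W_f(\tau)=2^{-\mathrm{len}(f)}\exp\Big(\frac1v\int_0^\tau f\,dY-\frac1{2v}\int_0^\tau f^2\Big).$$
Let $W=\sum_fW_f$ and $c=\sum_fW_ff/W$. Publish the averages of $c$ over the intervals.

Since $dW=Wc\,dY/v$ and $W(0)\le1$, Itô's formula gives, for every $f$,
$$\int_0^1c\,dY-\tfrac12\int_0^1c^2\ \ge\ v\ln W(1)\ \ge\ \int_0^1f\,dY-\tfrac12\int_0^1f^2-v\,\mathrm{len}(f)\ln2.$$
The integrands are bounded, so their integrals against $B$ have mean zero. Taking expectations and completing the squares gives
$$\mathbb E\int_0^1(Q-c)^2\le\|Q-f\|_2^2+(2\ln2)\,v\,\mathrm{len}(f).$$
Averaging over the intervals cannot increase the left side. ∎

**Proof of Proposition 6.3.** Splitting a shift into its positive and negative parts gives $\pi(z')\le e^{2\epsilon(\|z-z'\|_\infty+1)}\pi(z)$. Hence
$$q(z)=\sup_{z'}\pi(z')e^{-2\epsilon\|z-z'\|_\infty}$$
satisfies $\pi\le q\le e^2\pi$. Also $\ln q$ is $2\epsilon$-Lipschitz in the maximum norm, so $\sum_t|\partial_tq|\le2\epsilon q$ almost everywhere.

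Take $m=\lceil2\epsilon U\rceil\le3\epsilon U$ disjoint time intervals, each of length at least $n/(2m)$. One of them, $S$, has $\sum_{t\in S}\int|\partial_tq|\le(2\epsilon/m)\int q$. Translating $q$ by $U\mathbf 1_S$ therefore changes it by at most $\int q$ in $L_1$. So the minimum of $q$ and its translate has integral at least $1/2$. The corresponding integral for $\pi$ is at least $1/(2e^2)$.

Compare the zero series with the series that jumps at the start of $S$. With probability at least $1/(2e^2)$, their noisy versions, and hence the estimates, can be coupled to agree through the end of $S$. On this event the two squared RMS errors sum to at least $U^2/(4m)$. One of the two series therefore has squared error at least $U^2/(8m)\ge U/(24\epsilon)$ with probability at least $1/(4e^2)>1/30$. ∎
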